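\documentclass[letterpaper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\too}{\theta^{\rm o}}
\newcommand{\tor}{\theta^{\rm r}}
\newcommand{\tou}{\theta^{\rm u}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Wait-free dual splitting for distributed optimization\\ with arbitrary timers and delays}
\author{Claude}
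\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies networks of processors that minimize a sum of private convex costs under private constraints, when an adversary chooses the wake-up times and may delay, reorder or drop messages. We give an exact algorithm in which no node ever waits and no parameter depends on speeds, delays or global properties of the graph. Its guarantee holds on every execution. Call the latency of a link the longest time needed for fresh information to cross it, and let $D$ and $\bar D$ be the largest and the average distance between nodes when links are weighted by their latencies. If the costs are $\sigma$-strongly convex and the local subgradients at the solution are bounded by $G$, every node is within $\varepsilon$ of the solution after time $\tilde O(D+\bar D G/(\sigma\varepsilon))$. We prove a matching lower bound, up to logarithmic factors, for every graph and every assignment of latencies. It applies even to proximal algorithms that know the graph and the timing in advance.
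\end{abstract}

\section{Introduction}

Many tasks in estimation, learning and control ask a network to minimize a sum of local costs over an intersection of local constraint sets. The processors run at different and changing speeds, and their messages arrive late or not at all. One would like a method that never waits, is tuned from local data, reaches the exact solution, and does so as quickly as the timing permits.

Notarnicola and Notarstefano \cite{NN16,NN17} meet the first three requirements under an idealized timing. When the timers are i.i.d.\ exponential and messages are instantaneous, their dual proximal gradient with local step-sizes is a randomized block-coordinate method. Its dual error is $O(1/t)$, which gives primal accuracy $\varepsilon$ in time proportional to $1/\varepsilon^2$. Here we remove the timing model and determine the best achievable time.

Later work has relaxed this model in several ways. Random activations and random losses are handled by versions of the Alternating Direction Method of Multipliers (ADMM) \cite{WO13,BCST21}. In \cite{WYLYS18} delays are allowed, but activations remain random and a relaxation parameter is set from a delay bound. The deterministic, partially asynchronous model of \cite{BT89} is treated in \cite{TSS20} for smooth costs, with a step-size that depends on network-wide timing bounds. The step-sizes in \cite{WLMJ23} do not depend on the delays, but the limit solves a penalized approximation of the problem. Projective splitting \cite{CE18} needs no knowledge of the delays, but has a global coordination step. The dual ascent method of \cite{Pang18} is exact over unreliable directed links, with guarantees stated through a network-wide time window. Finally, a synchronizer \cite{Awe85} can run any synchronous method, at the pace of the slowest node.

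Optimal synchronous rates are given in \cite{Sca17,Sca18}, and \cite{Sca17} names delays, variable speeds and failures as open extensions of its lower bounds. Acceleration over a graph with a connected set of permanent links is obtained in \cite{Met23}. Heterogeneous computation and communication times are treated in \cite{TR24} for stochastic gradients, by aggregation along spanning trees.

Two works are closest to ours. In \cite{EHM21} the rate is governed by a Laplacian weighted by local delays, so slow links have only a local effect. That analysis needs smooth costs, Poisson clocks, and parameters set from known delay bounds. In \cite{HCIL18} the scattering transformation makes a continuous-time optimization scheme converge under unknown constant delays. We use the same passivity principle, but allow arbitrary timing and obtain the optimal time.

We make two contributions. The first is a wait-free algorithm with a constant number of vectors per link. For every schedule, its cost error at time $t$ is $\tilde O(1/t)$ times the price of the cheapest dual solution, where the multiplier on each link is charged by the latency of that link (Theorem~\ref{thm:main}). The algorithm knows neither the latencies nor the multipliers. Links that the cheapest solution avoids may be arbitrarily slow, or may fail for good. Delays may grow without bound.

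The second contribution is the optimal time for strongly convex problems. With restarts, the algorithm reaches accuracy $\varepsilon$ at all nodes in time
\[
 \tilde O\Big(D+\bar D\,\frac{G}{\sigma\varepsilon}\Big)
\]
(Corollary~\ref{cor:upper}). On every graph and for every latency profile, no algorithm in the usual linear-span model is faster by more than logarithmic factors (Theorem~\ref{thm:lower}). Thus the largest distance is paid only additively, and the \emph{average} distance multiplies $1/\varepsilon$. To our knowledge, no earlier exact and wait-free method has a comparable guarantee.

Several ingredients are borrowed. The local update is the Peaceman--Rachford reflection on a graph \cite{ZH18}. Wave variables come from teleoperation \cite{AS89}, where buffering them to preserve passivity is also known \cite{BCS04}. Running totals against packet loss come from \cite{HVD16}. Link penalties are adapted in \cite{SYP16}, while our rule is closer to the doubling argument of \cite{SM12} and to the coupling of primal weights with dual magnitudes in \cite{She17}. Restarts on shrinking balls follow \cite{JN14}, and the hard instances adapt the chains of \cite{AS15,Sca17}. The new point is an accounting by elapsed time, in which each link tunes both its buffer and its penalty and the whole error is charged link by link.

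Section~\ref{sec:setup} states the problem and the network model. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:acc} accelerates it. Section~\ref{sec:lower} contains the lower bound and some examples.

\paragraph*{Notation}
Norms are Euclidean. We write $I_X$ for the indicator function of a set $X$, $h^*$ for the conjugate of $h$, and $\partial h$ for its subdifferential. The symbol $\tilde O$ hides logarithmic factors, which the theorems make explicit.

\section{Problem set-up and network model}
\label{sec:setup}

The $n\ge2$ nodes of an undirected graph $\GG$ must solve
\begin{equation}\label{eq:problem}
 \min_{x\in\real^d}\ \sum_{i=1}^n f_i(x)+g_i(x).
\end{equation}
The functions $f_i,g_i:\real^d\to\real\cup\{+\infty\}$ are proper, closed and convex, and only node $i$ knows them. A private constraint corresponds to $g_i=I_{X_i}$. Each $f_i$ is strongly convex with parameter $\sigma_i\ge0$, and $S=\sum_i\sigma_i$. Section~\ref{sec:alg} allows $S=0$. The neighbors of $i$ form the set $\nbrs_i$.

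\begin{assumption}[Multipliers]\label{ass:kkt}
There are a minimizer $\xs$ and subgradients $s_i^\star\in\partial f_i(\xs)$, $s_{i'}^\star\in\partial g_i(\xs)$ with $\sum_i(s_i^\star+s_{i'}^\star)=0$. The nodes know a positive number $R\ge\|\xs\|$.
\end{assumption}

Such subgradients exist at every minimizer if the relative interiors of the $2n$ domains have a common point.

Each node wakes up at an arbitrary, locally finite set of positive times. On waking it reads the clock and the messages that have arrived, updates its variables, and sends one message to each neighbor. A message is lost or arrives at some strictly later time, in any order. Computation time can be counted as part of the delay. The wake-up and arrival times form the \emph{schedule}. Our upper bounds hold for each schedule separately, so the schedule may depend on the data and on the state of the algorithm.

\begin{definition}[Latency]\label{def:lat}
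A link has \emph{latency at most $\tau$} on $[0,t]$ if the following holds in both directions and for every $s\in[0,t-\tau]$: some message sent after time $s$ is read by the receiver at a wake-up no later than $s+\tau$.
\end{definition}

One number thus accounts for slow timers, delays and losses. Fix a small time unit $\tau_0>0$, known to the nodes. A \emph{latency profile} assigns a bound $\tau_e\in[\tau_0,\infty]$ to each link $e$, where $\infty$ means that nothing is promised. We require the links with finite bound to connect the graph. Let $\dist$ be the shortest-path metric with lengths $\tau_e$, and put
\[
 D=\max_{i,j}\dist(i,j),\qquad \bar D=\frac1{n^2}\sum_{i,j}\dist(i,j).
\]
The profile appears only in the analysis.

\begin{remark}[Unsynchronized clocks]\label{rem:clock}
Suppose that the nodes have drifting clocks, or only counters, and stamp their messages. At each wake-up, let a node move its reading strictly past its previous reading and past every stamp it has read \cite{Lam78}. The readings then place the sending of each message before its reading, so they define a schedule. All results below apply with time and latencies measured in these readings.
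\end{remark}

\section{Algorithm for arbitrary schedules}
\label{sec:alg}

\subsection{Dual problem derivation}

As in \cite{NN16}, we keep $f_i$ and $g_i$ apart. Node $i$ hosts two \emph{vertices}, $i$ and $i'$, with functions $h_i=f_i$ and $h_{i'}=g_i$. Let $\HH$ be the graph with the links of $\GG$ and the internal links $\{i,i'\}$. Both vertices wake with their node, and an internal message is read at the next wake-up. Hence we may assign the internal link the latency bound $\tau_{ii'}=2\min_{j\in\nbrs_i}\tau_{ij}$. We extend $\dist$ to $\HH$ and denote its diameter by $\Delta$.

Problem \eqref{eq:problem} is the minimization of $\sum_v h_v(x_v)$ subject to $x_v=x_w$ on every link $\{v,w\}$ of $\HH$. Its dual is
\[
 \max_\nu\ -\sum_v h_v^*\Big(\sum_{e\ni v}\nu_{ve}\Big),\qquad
 \nu_{ve}=-\nu_{we}\ \text{ for } e=\{v,w\}.
\]
This is the dual problem of \cite{NN16}, with the two multipliers of each edge merged into one. Every flow $\nu$ with $\sum_{e\ni v}\nu_{ve}=s_v^\star$ for all $v$ solves it. Among these flows, consider those that vanish on links with $\tau_e=\infty$, and let
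\[
 \Lambda=\min_\nu\sum_e\tau_e\|\nu_e\|
\]
be the price of the cheapest one. Here $\|\nu_e\|$ is the common norm of $\nu_{ve}$ and $\nu_{we}$. Summation by parts gives, for arbitrary vectors $y_v$,
\begin{equation}\label{eq:parts}
 \Big|\sum_v\ip{s_v^\star}{y_v}\Big|\le\Lambda\max_{e=\{v,w\},\ \tau_e<\infty}\frac{\|y_v-y_w\|}{\tau_e}.
\end{equation}

\begin{lemma}\label{lem:flow}
We have $\Delta\le5D$. If $\|s_v^\star\|\le G$ for all $v$, then $\Lambda\le6nG\bar D$.
\end{lemma}

\begin{proof}
For every $j\ne i$ we have $\tau_{ii'}\le2\dist(i,j)$. This gives $\Delta\le5D$ and $\sum_i\tau_{ii'}\le2n^2\bar D/(n-1)\le4n\bar D$. Choose a node $j$ with $\sum_i\dist(i,j)\le n\bar D$, and route each $s_v^\star$ to $j$ along a shortest path. Since the $s_v^\star$ sum to zero, the resulting flow is admissible. Its price is at most $G(2n\bar D+4n\bar D)$.
\end{proof}

\subsection{Wait-Free Dual Splitting Algorithm}

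A vertex takes an incoming point $a_e$ from each link, computes a proximal point $x_v$, and returns the reflection $2x_v-a_e$. The vectors $\rho_e(a_e-x_v)$, with $\rho_e$ the penalty of the link, estimate the multipliers $\nu_{ve}$.

Asynchronous methods usually reuse the last value received. We instead give each outgoing point a \emph{volume}, equal to the time $T$ since the previous wake-up, and each unit of volume is used at most once. A vertex that has slept for time $T$ draws volume $T$ from every link. If too little has arrived, it fills the gap with a fixed center $c_v$.

Each end of a link is in a \emph{mode} $(W,m)$. The window $W$ bounds the total filling, and the mass $m$ sets the penalty $\rho_e=m/W$. The window doubles when the link proves slower than $W$. The mass doubles when outgoing points keep leaving the ball
\[
 B_v=\{x:\|x-c_v\|\le2R\},
\]
which indicates that the penalty is too small for the multiplier. Modes are ordered first by $W$ and then by $m$. The two ends of a link $e$ share an initial mass $m_e^0>0$. Algorithm~\ref{alg:main} gives the details.

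\begin{algorithm}[t]
\caption{Wait-Free Dual Splitting, at vertex $v$}\label{alg:main}
\textbf{Processor states.} For each link $e\ni v$: a mode $(W,m)$, the emitted totals $(\too,z^{\rm o})$, the used totals $(\tou,z^{\rm u})$, the overflow $\chi$, and the most recently sent message among those read, that is, the one with largest $(W,m,\too)$.

The pair $(\tor,z^{\rm r})$ denotes the totals in this message if its mode is the current mode, and $(0,0)$ otherwise. To \emph{enter} a mode means to adopt it and set $\too,z^{\rm o},\tou,z^{\rm u},\chi$ to zero.

\smallskip
\textbf{Initialization.} On each link $e$, enter $(\tau_0,m_e^0)$.

\smallskip
\textbf{Evolution.} At a wake-up, let $T$ be the time since the previous one, or since time $0$.
\begin{enumerate}
\item On each link: if the stored message has a higher mode, enter that mode. Then, while $\too+T-\tor>W$, enter $(2W,m_e^0)$.
\item On each link, compute
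\[
 (\omega,y)=\frac{T}{\max\{T,\tor-\tou\}}\,(\tor-\tou,\ z^{\rm r}-z^{\rm u}),\qquad
 a_e=\frac{y+(T-\omega)c_v}{T},\qquad \rho_e=\frac mW,
\]
and add $(\omega,y)$ to $(\tou,z^{\rm u})$.
\item Compute $\displaystyle x_v=\argmin_{x\in B_v}\Big\{h_v(x)+\sum_{e\ni v}\frac{\rho_e}2\|x-a_e\|^2\Big\}$.
\item On each link: let $b_e=2x_v-a_e$, and let $\hat b_e$ be its projection onto $B_v$. Add $(T,T\hat b_e)$ to $(\too,z^{\rm o})$ and $T\|b_e-\hat b_e\|$ to $\chi$. Send $(W,m,\too,z^{\rm o})$.
\item On each link: if $\chi\ge4WR$, enter $(W,2m)$.
\end{enumerate}
\textbf{Output.} $\bar x_v=\sum Tx_v\big/\sum T$, with sums over the wake-ups so far.
\end{algorithm}

\begin{remark}
Step 3 is a proximal step on $f_i$ or on $g_i$ separately, restricted to a ball. The restriction amounts to a scalar search on an extra quadratic weight. This oracle differs from the one in \cite{NN16}, where $f_i$ is accessed through $\nabla f_i^*$.
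\end{remark}

\subsection{Algorithm analysis}

Throughout this subsection we assume
\begin{equation}\label{eq:center}
 \|c_v-\xs\|\le R\quad\text{for all }v,
\end{equation}
which holds for $c_v=0$. Then $B_v$ contains the ball of radius $R$ about $\xs$, and all its points are within $3R$ of $\xs$. We fix a time $t\ge\tau_0$ and consider only wake-ups up to $t$. A wake-up \emph{uses}, on each link, the mode in force during steps 2--4. At each end of a link the mode never decreases.

The first lemma bounds the window by the latency.

\begin{lemma}\label{lem:lag}
On every link, all windows satisfy $W\le2t$. If the link has latency at most $\tau\ge\tau_0$ on $[0,t]$, they also satisfy $W\le4\tau$.
\end{lemma}

\begin{proof}
A new window is created only by the loop in step 1. It therefore suffices to show that the lag $\too+T-\tor$ tested there is at most $t$ and at most $2\tau$. The first bound is clear.

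Let $v$ test the mode $\kappa$ on the link $\{v,w\}$ at time $s$, and put $\alpha=s-T-\too$. The lag equals $s-\alpha-\tor$, so we may assume $s-\alpha>2\tau$. Definition~\ref{def:lat} implies $T\le\tau$. Hence $\too>0$, and all wake-ups of $v$ in $(\alpha,s)$ used $\kappa$.

At some wake-up $s_1\le\alpha+\tau$, vertex $w$ has read a message sent by $v$ after $\alpha$. From $s_1$ on, $w$ uses modes at least $\kappa$. The message that $v$ holds at time $s$ was sent at a time $s_2>s-\tau>s_1$. Its mode is at least $\kappa$, and it is not higher, since $v$ would have entered it. Thus $w$ used $\kappa$ at all its wake-ups in $[s_1,s_2]$, and
\[
 \tor\ge s_2-s_1>s-\alpha-2\tau. \qedhere
\]
\end{proof}

The second lemma holds for every link, however slow.

\begin{lemma}\label{lem:mode}
Fix a link $e=\{v,w\}$ and a mode $(W,m)$. Write $\sum^{v}$ for a sum over the wake-ups of $v$ that use this mode, and let $\chi_v=\sum^vT\|b_e-\hat b_e\|$. Use the same notation for $w$. Then
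\begin{gather}
 4\sum\nolimits^vT\ip{a_e-x_v}{x_v-\xs}+4\sum\nolimits^wT\ip{a_e-x_w}{x_w-\xs}
 \le2WR^2-2R(\chi_v+\chi_w),\label{eq:energy1}\\
 \Big\|\sum\nolimits^vT(x_v-\xs)-\sum\nolimits^wT(x_w-\xs)\Big\|\le20WR.\label{eq:agree1}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Volumes.} View each wake-up of $w$ in this mode as emitting a parcel of volume $T$ located at $\hat b_e$. By induction, $\tor-\tou$ is the volume that has reached $v$ and is still unused, and $z^{\rm r}-z^{\rm u}$ is the corresponding volume-weighted sum of locations. Step 2 takes the same fraction of what remains of each such parcel. Hence $a_e$ is the barycenter of pieces of parcels, of total volume $\omega$, and of a filling of volume $T-\omega$ at $c_v$. No piece is taken twice. In particular $\|a_e-\xs\|\le3R$.

Let $\theta_v=\sum^vT$, and let $F_v=\sum^v(T-\omega)$ be the total filling. During the mode, the filling so far is $\too-\tou$. It grows only at a wake-up that exhausts the received volume, and then it equals the lag that passed the test in step 1. Thus $F_v\le W$, and likewise $F_w\le W$. The volumes emitted but unused in the two directions are $\theta_w-(\theta_v-F_v)$ and $\theta_v-(\theta_w-F_w)$. Both are nonnegative, and their sum is at most $2W$.

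This also holds at earlier times. Just before a wake-up of $v$, the volume emitted by $w$ therefore exceeds that emitted by $v$ by at most $W$, so $\tor\le\too+W$. The test in step 1 then gives $T\le2W$. Moreover,
\[
 \|b_e-c_v\|\le2\|x_v-c_v\|+\|a_e-c_v\|\le8R,
\]
so $\|b_e-\hat b_e\|\le6R$. The mode is left once the overflow reaches $4WR$. Consequently
\begin{equation}\label{eq:chi}
 \chi_v,\chi_w\le4WR+2W\cdot6R=16WR.
\end{equation}

\emph{Proof of \eqref{eq:energy1}.} Let $\phi(x)=\|x-\xs\|^2$. Since $b_e=2x_v-a_e$,
\[
 4\ip{a_e-x_v}{x_v-\xs}=\phi(a_e)-\phi(b_e).
\]
If $b_e\ne\hat b_e$, let $\eta$ be the unit vector along $b_e-\hat b_e$. The point $\xs+R\eta$ lies in $B_v$, so the projection inequality gives $\ip{\eta}{\hat b_e-\xs}\ge R$. Hence, in all cases,
\[
 \phi(b_e)\ge\phi(\hat b_e)+2R\|b_e-\hat b_e\|.
\]
Convexity of $\phi$ and the description of $a_e$ as a barycenter give
\[
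 \sum\nolimits^vT\phi(a_e)\le\sum\nolimits^wT\phi(\hat b_e)+F_vR^2.
\]
Add the same inequality with $v$ and $w$ exchanged. Together with the two preceding displays, this proves \eqref{eq:energy1}.

\emph{Proof of \eqref{eq:agree1}.} Let $O_v=\sum^vT(\hat b_e-\xs)$, and let $U_v$ be the part of this sum carried by volume that $w$ has not used. Define $O_w$ and $U_w$ symmetrically. Then $\|U_v\|+\|U_w\|\le6WR$. From $2x_v=a_e+b_e$ we obtain
\[
 2\sum\nolimits^vT(x_v-\xs)=O_v+O_w-U_w+F_v(c_v-\xs)+\sum\nolimits^vT(b_e-\hat b_e).
\]
When we subtract the same identity for $w$, the terms $O_v+O_w$ cancel. By \eqref{eq:chi}, the remainder has norm at most $(6+2+32)WR$.
\end{proof}

Next we show that the overflow pays for every increase of mass. Put
\[
 M=\sum_em_e^0,\qquad m_{\min}=\min_em_e^0,\qquad J=2+\log_2(t/\tau_0).
\]
Let $\mathcal M$ be the sum of the masses $m$ over all links and over all modes used by at least one end. Finally, let
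\[
 P=\sum_v\ \sum_{\text{wake-ups of }v}T\big(h_v(x_v)-h_v(\xs)\big).
\]

\begin{lemma}\label{lem:energy}
We have $P+\tfrac12R^2\mathcal M\le MJR^2$.
\end{lemma}

\begin{proof}
Since $\xs\in B_v$, the optimality condition of step 3 gives
\[
 h_v(x_v)-h_v(\xs)\le\sum_{e\ni v}\rho_e\ip{a_e-x_v}{x_v-\xs}.
\]
Multiply by $4T$, sum, and group the terms by link and mode. By \eqref{eq:energy1},
\[
 4P\le\sum_{\text{links, used modes}}\Big(2mR^2-\frac{2mR}{W}(\chi_v+\chi_w)\Big).
\]
A mode $(W,m)$ with $m>m_e^0$ is first created in step 5, by an end whose overflow in $(W,m/2)$ has reached $4WR$. The overflow term of that parent mode is therefore at most $-4mR^2$. Distinct modes have distinct parents. Thus $4P+2R^2\mathcal M$ is at most $4R^2$ times the total mass of the used modes with $m=m_e^0$. By Lemma~\ref{lem:lag}, each link has at most $J$ such modes.
\end{proof}

\begin{theorem}\label{thm:main}
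Let Assumption~\ref{ass:kkt} and \eqref{eq:center} hold. Take any schedule, any time $t$, and any latency profile valid on $[0,t]$ with $2\Delta\le t$. Put
\[
 L=L(t,R)=19+2\log_2\Big(\frac t{\tau_0}\cdot\frac{M+\Lambda/R}{m_{\min}}\Big).
\]
Then the outputs of Algorithm~\ref{alg:main} at time $t$ satisfy
\begin{align}
 \|\bar x_v-\bar x_w\|&\le\frac{330\,LR}{t}\,\dist(v,w)\quad\text{for all }v,w,\label{eq:A}\\
 \Big|\sum_v\big(h_v(\bar x_v)-h_v(\xs)\big)\Big|&\le\frac Lt\big(2MR^2+650R\Lambda\big),\label{eq:B}\\
 \sum_i\sigma_i\|\bar x_i-\xs\|^2&\le\frac{4L}t\big(MR^2+160R\Lambda\big).\label{eq:C}
\end{align}
\end{theorem}

\begin{proof}
Let $t_v$ be the last wake-up time of $v$, and put $Y_v=\sum T(x_v-\xs)=t_v(\bar x_v-\xs)$. Every vertex has a link with $\tau_e\le\Delta$, so $t_v\ge t/2$. Also, $|t_v-t_w|\le\tau_e$ for each link $e=\{v,w\}$.

Let $\ell\ge1$ be the largest number of used modes that belong to one link and share one window. By Lemma~\ref{lem:lag}, the distinct windows of a link $e$ sum to at most $8\tau_e$. Summing \eqref{eq:agree1} over the modes of $e=\{v,w\}$ gives
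\begin{equation}\label{eq:Y}
 \|Y_v-Y_w\|\le160\,\ell R\,\tau_e .
\end{equation}
Define the nonnegative convex functions
\[
 \Gamma_v(x)=h_v(x)-h_v(\xs)-\ip{s_v^\star}{x-\xs}.
\]
Jensen's inequality, \eqref{eq:parts} and \eqref{eq:Y} imply
\[
 0\le\sum_vt_v\Gamma_v(\bar x_v)\le P-\sum_v\ip{s_v^\star}{Y_v}\le P+160\,\ell R\Lambda.
\]
Combining this with Lemma~\ref{lem:energy} yields
\begin{equation}\label{eq:master}
 \frac t2\sum_v\Gamma_v(\bar x_v)+\frac12R^2\mathcal M\le MJR^2+160\,\ell R\Lambda.
\end{equation}

We now bound $\ell$. Masses that share a window differ by powers of two, so $\mathcal M\ge2^{\ell-1}m_{\min}$. Let $Q$ be the argument of the logarithm in $L$. Since $J\le2t/\tau_0$, inequality \eqref{eq:master} gives $2^\ell\le640\,\ell Q$. Using $\ell\le1.1\cdot2^{\ell/2}$, we obtain $2^{\ell/2}\le704Q$, and hence $\ell\le L$. Clearly $J\le L$ as well. Therefore
\begin{equation}\label{eq:gap}
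 \sum_v\Gamma_v(\bar x_v)\le\frac{2L}t\big(MR^2+160R\Lambda\big).
\end{equation}
Strong convexity gives $\Gamma_i(x)\ge\frac{\sigma_i}2\|x-\xs\|^2$, which proves \eqref{eq:C}.

For a link $e=\{v,w\}$,
\[
 \bar x_v-\bar x_w=\frac{Y_v-Y_w}{t_v}+\frac{t_w-t_v}{t_v}(\bar x_w-\xs).
\]
The norm of this vector is at most $2(160L+3)R\tau_e/t$. Summing along a shortest path proves \eqref{eq:A}. Finally, the sum in \eqref{eq:B} equals $\sum_v\Gamma_v(\bar x_v)+\sum_v\ip{s_v^\star}{\bar x_v}$. Bound the first term by \eqref{eq:gap}, and the second by \eqref{eq:parts} and \eqref{eq:A}.
\end{proof}

\begin{remark}[Unbounded delays]
Algorithm~\ref{alg:main} does not depend on $t$ or on the profile, so the theorem holds at all times at once. Suppose that the links of some connected spanning subgraph have latency $O(t^\beta)$ on $[0,t]$, with $\beta<1$. Then the three errors are $O(t^{\beta-1}\log t)$, whatever the other links do. When $g_i=I_{X_i}$ we have $\bar x_{i'}\in X_i$, so \eqref{eq:A} also bounds the distance of every output from every constraint set.
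\end{remark}

\section{Accelerated wait-free dual splitting}
\label{sec:acc}

Now let $S>0$, and choose initial masses with $M\le S\tau_0$. When all $\sigma_i$ are positive this can be done locally: take $m_e^0$ to be the minimum of $\tau_0\sigma_i/(|\nbrs_i|+1)$ over the nodes that host the ends of $e$.

Given an accuracy $\varepsilon\in(0,R)$ and a time budget $\bar t$, let $q=\lceil\log_2(R/\varepsilon)\rceil$. The accelerated algorithm has stages $k=0,\dots,q-1$. Stage $k$ is a fresh run of Algorithm~\ref{alg:main}, with radius and duration
\[
 R_k=2^{-k}R,\qquad \bar t_k=\big(2^{k-q}+1/q\big)\,\bar t .
\]
The centers are zero in stage $0$. In each later stage, a vertex takes its own previous output as its center. Nodes read the current stage from the clock and ignore messages from other stages, so the method remains wait-free. The total duration is at most $2\bar t$.

\begin{theorem}\label{thm:acc}
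There is a universal constant $C$ with the following property. Let Assumption~\ref{ass:kkt} hold, and let the schedule obey a latency profile on $[0,2\bar t\,]$. If $\bar t\ge\tau_0$ and
\begin{equation}\label{eq:budget}
 \bar t\ge C\,L(2\bar t,\varepsilon)\Big(q\Delta+\frac{\Lambda}{S\varepsilon}\Big),
\end{equation}
then the final outputs satisfy $\|\bar x_v-\xs\|\le\varepsilon$ at every vertex.
\end{theorem}

\begin{proof}
We show by induction that the centers of stage $k$ are within $R_k$ of $\xs$. This is true for $k=0$.

Write $L=L(2\bar t,\varepsilon)$. We have $\bar t_k\le2\bar t$, $R_k\ge\varepsilon$ and $1/R_k\le2^{k-q+1}/\varepsilon$. Hence $L(\bar t_k,R_k)\le L$, and \eqref{eq:budget} gives
\[
 \bar t_k\ge\frac C2\,L\Big(\Delta+\frac{\Lambda}{SR_k}\Big).
\]
The profile remains valid on the time interval of stage $k$, so Theorem~\ref{thm:main} applies to that stage. By \eqref{eq:C} and $M\le S\tau_0\le S\Delta$, some node $i$ satisfies
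\[
 \|\bar x_i-\xs\|^2\le\frac{4LR_k^2}{\bar t_k}\Big(\Delta+\frac{160\Lambda}{SR_k}\Big).
\]
By \eqref{eq:A}, every output is within $330LR_k\Delta/\bar t_k$ of $\bar x_i$. For $C=20480$, each of these two distances is at most $R_k/4$. All outputs are therefore within $R_{k+1}$ of $\xs$. Since $2^{-q}R\le\varepsilon$, the claim follows.
\end{proof}

The budget need not be known. Run the scheme from scratch with $\bar t=\tau_0,2\tau_0,4\tau_0,\dots$, allot time $2\bar t$ to each run, and keep the result of the last completed run. In a run whose budget is too small, a vertex with no wake-up in a stage keeps its center, and a vertex whose step 3 is infeasible sets $x_v=c_v$. Such runs have no effect on later ones. Since $L$ is logarithmic in $\bar t$, condition \eqref{eq:budget} holds for all budgets above a threshold $\bar t^\star$. The outputs are then $\varepsilon$-accurate from time $8\bar t^\star$ on. With Lemma~\ref{lem:flow} we obtain the following bound.

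\begin{corollary}\label{cor:upper}
Let Assumption~\ref{ass:kkt} hold with $\sigma_i=\sigma>0$ and $\|s_v^\star\|\le G$ for all $i$ and $v$, and use the local choice of $m_e^0$ above. On every schedule that obeys a latency profile, all nodes are within $\varepsilon$ of $\xs$ from time
\[
 O(H\log(nH/\tau_0)),\qquad H=qD+\bar D\,\frac{G}{\sigma\varepsilon},
\]
onward. The algorithm does not use $n$, $G$, $D$, $\bar D$ or the profile.
\end{corollary}

\section{Lower bound and examples}
\label{sec:lower}

We use the following linear-span model, in the spirit of \cite{AS15,Sca17}. Each node stores vectors, initially only $0$. It may form linear combinations, and it may send any number of stored vectors to its neighbors. It may also store the minimizer, when unique, of
\[
 h(x)+\frac\rho2\|x\|^2-\ip yx,\qquad h\in\{f_i,g_i\},\quad \rho\ge0,
\]
over $\real^d$ or over a ball, where $y$ and the center of the ball are stored vectors. Its output must be a stored vector. Local computation is free, and the scalars may be chosen with full knowledge of the graph and the schedule. The model contains our algorithms and those of \cite{NN16}, as well as methods that aggregate along spanning trees.

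\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix any graph, any latency profile, and any $\sigma,G>0$ and $0<\varepsilon\le G/(4\sigma)$. There are a schedule that obeys the profile, a dimension $d$, and a problem with $\sigma_i=\sigma$, $\|s_v^\star\|\le G$ and $\|\xs\|\le4\varepsilon$, such that every algorithm in the model leaves some node farther than $\varepsilon$ from $\xs$ at all times before
\[
 c\Big(D+\frac{\bar D}{\log^2(2n)}\cdot\frac{G}{\sigma\varepsilon}\Big).
\]
\end{theorem}

\begin{proof}
Let all nodes wake at the multiples of $\tau_0/4$, and let each message on a link $e$ take time $\tau_e/2$. This schedule obeys the profile. Information needs time at least $\dist(i,j)/2$ to travel from $i$ to $j$. In both instances below $f_i(x)=\frac\sigma2\|x\|^2$, and $g_i=0$ unless stated otherwise. Thus $\|s_i^\star\|=\sigma\|\xs\|\le G$ whenever $\|\xs\|\le4\varepsilon$.

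\emph{First instance.} Take two nodes at distance $D$. For one of them, say $p$, at least $n/2$ nodes are at distance at least $D/2$ from $p$. Let $d=1$, and give those nodes the constraint $x=2\varepsilon$. Shared equally among them, the multipliers have norm at most $4\sigma\varepsilon\le G$. Node $p$ stores only $0$ before time $D/4$, so its error is $2\varepsilon$ until then.

\emph{Second instance.} Take the sets $A_0,A_1$ of Lemma~\ref{lem:far}. Put
\[
 k=\min\{|A_0|,|A_1|\},\qquad \delta=\dist(A_0,A_1),\qquad \xi=\frac{kG}{4n\sigma\varepsilon}.
\]
We claim that time $\xi\delta/4$ is necessary. If $\xi<1$, this follows from the first instance. Otherwise let $K=\lfloor\xi\rfloor\ge\xi/2$ and $d=2K$. Give the nodes of $A_0$ and $A_1$, respectively, the constraints
\[
 X^{0}=\{x: x_1=\zeta,\ x_j=x_{j+1}\text{ for even }j<d\},\qquad
 X^{1}=\{x: x_j=x_{j+1}\text{ for odd }j<d\}.
\]
The only feasible point is $\xs=\zeta\mathbf 1$. Choose $\zeta$ so that $\|\xs\|=kG/(2Kn\sigma)$, which lies in $[2\varepsilon,4\varepsilon]$. With $\mathbf e_j$ the coordinate vectors,
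\[
 \mathbf 1=2K\mathbf e_1+\sum_{j=1}^{2K-1}(2K-j)(\mathbf e_{j+1}-\mathbf e_j).
\]
The first term and the terms with even $j$ sum to a normal vector of $X^0$. The terms with odd $j$ sum to a normal vector of $X^1$. Both vectors have entries of modulus at most $2K$. Hence $-n\sigma\xs$ is a sum of two normal vectors, each of norm at most $2Kn\sigma\|\xs\|=kG$. Sharing them equally within $A_0$ and $A_1$ gives multipliers of norm at most $G$.

Let $E_j$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. Consider a local minimization whose data lie in $E_j$. It is invariant under changing the sign of all coordinates beyond the $j$-th, unless it involves $X^0$ with $j$ even or $X^1$ with $j$ odd. Apart from these cases, uniqueness forces the minimizer to lie in $E_j$. So vectors outside $E_j$ originate only in $A_0$ when $j$ is even, and only in $A_1$ when $j$ is odd. Before a vector outside $E_{j+1}$ can appear, a vector outside $E_j$ must therefore travel from one set to the other, which takes time at least $\delta/2$.

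By induction, all stored vectors lie in $E_K$ before time $K\delta/2\ge\xi\delta/4$. Their distance from $\xs$ is at least $\|\xs\|/\sqrt2>\varepsilon$. This proves the claim. Lemma~\ref{lem:far} bounds $k\delta$ from below, and the worse of the two instances gives the theorem.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} agree up to logarithmic factors. We illustrate them in two settings.

\paragraph*{Exponential timers}
Consider the model of \cite{NN16}, with unit-rate timers and instantaneous messages. The expected number of waiting times that start before $t$ and exceed $u$ is at most $n(1+t)e^{-u}$. Hence, with probability at least $1-\gamma$, every link has latency at most $2\ln(n(1+t)/\gamma)$ on $[0,t]$. Theorem~\ref{thm:acc} then gives time $\tilde O(D+\bar DG/(\sigma\varepsilon))$, with distances counted in hops. The dependence on the primal accuracy improves from $1/\varepsilon^2$ to $1/\varepsilon$, and no spectral quantity of the graph appears. The same argument covers arbitrary, possibly dependent, timers whose waiting times have uniformly exponential tails given the past.

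\paragraph*{Stragglers}
Suppose that $n-k$ nodes form a subnetwork with unit latencies and diameter $D_0$. Each of the other $k$ nodes wakes once per time of order $\tau$ and is attached to this subnetwork with latency $\tau$. Then $D\le D_0+2\tau$ and $\bar D\le D_0+2k\tau/n$, so the time is
\[
 \tilde O\Big(D_0+\tau+\Big(D_0+\frac{k\tau}n\Big)\frac G{\sigma\varepsilon}\Big).
\]
Slow nodes affect the leading term only in proportion to their number, although their costs and constraints are fully respected. A method that advances in synchronized rounds needs $G/(\sigma\varepsilon)$ rounds up to logarithms, by Theorem~\ref{thm:lower} with equal latencies, and each round takes time of order $\tau$. For $k=1$, $\tau=n$ and $D_0=O(\log n)$, the two times are $n+G/(\sigma\varepsilon)$ and $nG/(\sigma\varepsilon)$, up to logarithms.

\section{Conclusions}

We have shown that distributed optimization with private constraints needs neither memoryless timers nor known delay bounds. A reflection scheme that weights its messages by elapsed time, and tunes a window and a penalty on each link, is exact and wait-free. With restarts it attains the optimal time for every graph and latency profile, up to logarithmic factors. The guarantees concern averaged iterates and links that work in both directions, and they use the worst latency of each link during the run. Removing the logarithms, and replacing worst latencies by typical ones for heavy-tailed timers, remain open.

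\appendix

\section{Large sets that are far apart}

We recall Bourgain's embedding theorem in the form given by distances to random subsets.

\begin{theorem}[\cite{Bou85,LLR95}]\label{thm:bourgain}
There is a universal constant $c_1>0$ such that every metric space with $n\ge2$ points carries a random $1$-Lipschitz real function $\varphi$ with
\[
 \mathbb E|\varphi(i)-\varphi(j)|\ge\frac{c_1\dist(i,j)}{\log(2n)}\quad\text{for all }i,j.
\]
\end{theorem}

\begin{lemma}\label{lem:far}
There are disjoint nonempty sets of nodes $A_0,A_1$ with
\[
 \min\{|A_0|,|A_1|\}\cdot\dist(A_0,A_1)\ge\frac{c_2\,n\bar D}{\log^2(2n)},
\]
where $c_2>0$ is universal.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bourgain}, some $1$-Lipschitz $\varphi$ satisfies $\sum_{i,j}|\varphi(i)-\varphi(j)|\ge c_1n^2\bar D/\log(2n)$. Subtract a median from $\varphi$. After a change of sign if necessary, its positive values $\varphi_1\ge\varphi_2\ge\cdots$ satisfy
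\[
 \sum_k\varphi_k\ge\frac12\sum_i|\varphi(i)|\ge\frac{c_1n\bar D}{4\log(2n)}.
\]
There are at most $n/2$ of them, and $\sum_k\varphi_k\le(1+\ln n)\max_kk\varphi_k$. For a maximizing $k$, let $A_1$ consist of the $k$ nodes with the largest values, and let $A_0=\{i:\varphi(i)\le0\}$. Then $|A_0|\ge n/2\ge k$ and $\dist(A_0,A_1)\ge\varphi_k$.
\end{proof}

\end{document}
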